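# Universal Refinable Approximation with a Constant Number of Packets per Sensor

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network of $n$ sensors holds data $u$ that is well approximated by $k$ coefficients in some orthonormal basis. The sensors know neither $k$ nor the basis. Each stores one number, and a collector should be able to approximate $u$ from any sufficiently large set of them. Wang, Garofalakis and Ramchandran posed this problem and obtained a trade-off between pre-processing communication and the number of sensors queried. We show that both costs can be optimal at once. After each sensor sends and receives $O(1)$ packets, any $O(\epsilon^{-1}k\log(2n/k))$ sensors determine an approximation within a factor $1+\epsilon$ of the best $k$-term error. This holds for every data vector, basis, $k$ and $\epsilon\in[\sqrt{k/n},1]$, with probability $1-(k/n)^\gamma$ for any prescribed constant $\gamma$. In particular, universal compressed sensing with the optimal number of measurements can be encoded with $O(n)$ additions. A polynomial-time decoder attains the bound up to an additive term $(k/n)^\gamma\|u\|$, and an exhaustive search removes that term.

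**Keywords:** refinable approximation, sensor networks, compressed sensing, linear-time encoding, sparse random projections

## 1. INTRODUCTION

Consider a collector that can reach only some of the sensors in a network. It wants a coarse picture of all the data from a few sensors, and a finer picture from more. The network must prepare for this without knowing which sensors will be reached, how many, or which transform compresses the data.

Wang, Garofalakis and Ramchandran [1] let each sensor store one sparse random projection. With $n/s$ packets per sensor, they show that
$$O\big(\epsilon^{-2}\eta^{-2}(1+sM^2)\,k^2\log n\big)$$
queried sensors suffice. Here $M=\|u\|_\infty/\|u\|_2$, and $\eta$ is the relative squared error of the best $k$-term approximation. Dense projections [2, 3] need far fewer queries, but cost $n$ packets per sensor. Running a fast random transform [8–11] across the network costs order $\log n$ packets per sensor.

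We make two contributions. The first is a random $n\times n$ matrix that can be applied with $O(n)$ additions and subtractions. Any fixed set of $O(\epsilon^{-1}k\log(2n/k))$ of its rows gives $(1+\epsilon)$-approximate recovery in any fixed basis. One matrix serves all $k$, up to a constant fraction of $n$, and there is no dependence on $M$ or $\eta$. We know of no earlier linear-time matrix that gives stable, measurement-optimal recovery in arbitrary bases throughout this range, even with $k$ fixed in advance.

The second is the resulting distributed algorithm, which is optimal up to constants in both communication and query size. It uses two resources that [1] does not: sensors relay partial sums, and they follow a schedule derived from a common seed. Without relaying, the same guarantee would cost $\Omega(n/\log n)$ packets per sensor.

Section 2 sets up the problem and reviews earlier work. Section 3 gives the construction and main results, and Section 4 the distributed algorithm. Section 5 makes comparisons, Section 6 contains the proofs, and Section 7 concludes.

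## 2. PROBLEM SETUP

Sensor $i$ measures $u_i\in\mathbb R$. A *packet* carries one linear combination of values its sender already holds, and may be routed to any sensor. The schedule and coefficients are random and independent of the data. At the end sensor $i$ stores $(\Phi u)_i$.

The collector knows $\Phi$, queries a set $Q$ of $L$ sensors, and receives $\Phi_Qu$. As in [1], the data, the basis and $Q$ are arbitrary but chosen independently of $\Phi$.

### 2.1 Compressible Data

Let $\Psi=[\psi_1,\dots,\psi_n]$ be an orthonormal basis, and let $\Sigma_k$ be the set of vectors with at most $k$ nonzero coefficients in it. Write $[u]_k$ for a best approximation of $u$ in $\Sigma_k$, and put $\sigma_k(u)=\|u-[u]_k\|$. Our bounds are relative to $\sigma_k(u)$, so they cover power-law models as a special case.

Unmarked norms are Euclidean and logarithms are binary. We write $x^*(j)$ for the $j$th largest of the numbers $|x_i|$.

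### 2.2 Random Projections

For fixed $k$ and a known basis, $O(\epsilon^{-1}k\log(n/k))$ measurements give error $(1+\epsilon)\sigma_k(u)$ [6]. Price and Woodruff [7, Theorem 4.4] prove that this many are necessary when $\epsilon>\sqrt{k\log n/n}$ and the failure probability is below $1/2$. Linear-time encoders are known for sparse signals in the standard basis [15].

Recovery in an arbitrary basis is usually derived from the restricted isometry property. The fast constructions [8–11] use order $n\log n$ operations, and very sparse matrices with few rows cannot have this property [12]. A constant number of random hashings even fails to be well conditioned on a fixed subspace of proportional dimension [13]. Our matrix begins with a constant number of hashings, and its analysis uses no isometry property.

We borrow several tools:

- medians of sketch estimates [4, 5];
- iteration on the residual with fresh sketches [6];
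- composition of a hashing with a denser sketch [14];
- unique-neighbor expansion in sparse recovery [16];
- the small-ball method [17].

### 2.3 Distributed Data Processing

Gossip can deliver random projections to all sensors, at the cost of one network-wide average per projection [18]. Decentralized erasure codes store $k$ source packets using logarithmic degree [19]. In centralized coding, a pre-code reduces logarithmic degree to constant degree [20].

Our construction is an analogue of that step for compressible real data. Its cascade of levels is in the spirit of linear-size encoders [21, 22], and it combines the levels by superposition coding [23].

## 3. SUPERPOSED SPARSE RANDOM PROJECTIONS

Summing the data in random buckets shortens it enough that fairly dense projections become affordable. One bucket size serves one range of query sizes, and nested buckets provide all sizes at linear cost. Each sensor stores the *sum* of one projection for each size. The collector cancels the coarser projections by subtraction, and the finer ones are weak enough to be treated as noise.

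**Constants.** Fix an integer $\gamma\ge1$ and put
$$\Gamma=50\gamma,\qquad B=4(\Gamma+116),\qquad q=8B,\qquad R=(80B+3)q.$$
Constants $C_1,d_*,C$ are chosen in that order, each sufficiently large in terms of $\gamma$ and its predecessors. The theorems are vacuous for $n<C$. We may assume $n$ is a power of two, by padding $u$ with zeros and $\Psi$ with coordinate vectors.

**Levels.** Let $d_0=\lceil(\log n)/19\rceil$ and $d_{\ell+1}=\lceil 2d_\ell/3\rceil$. Keep the levels $\ell=0,\dots,h$ with $d_\ell\ge d_*$, and define
$$D_\ell=2^{d_\ell},\qquad m_\ell=\frac n{D_\ell^{8}},\qquad N_\ell=\frac n{D_\ell^{12}},\qquad p_\ell=\min\Big\{1,\frac{D_\ell^{19}}n\Big\}.$$
Then $n\le D_0^{19}\le2^{19}n$, $p_0=1$, $N_h\ge2^{-18d_*}n$, and
$$D_\ell^{2/3}\le D_{\ell+1}\le D_\ell^{3/4},\qquad p_{\ell+1}\le D_\ell^{-4}p_\ell,\qquad p_{\ell+1}N_\ell\ge D_{\ell+1}.\tag{1}$$

**Modules.** A *module* has two parts.

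1. *Hashing.* Give the coordinates independent random signs and a uniformly random order. The buckets of level $\ell$ are the $m_\ell$ consecutive blocks of length $D_\ell^8$. Let $S_\ell u\in\mathbb R^{m_\ell}$ be the vector of signed bucket sums.

2. *Forest.* Take a forest with $16N_\ell$ nodes at depth $\ell$, in which nodes of equal depth have equally many children. A node $v$ at depth $\ell$ has an independent vector $g_v\in\mathbb R^{m_\ell}$. Its entries are independently $+1$ or $-1$ with probability $p_\ell/2$ each, and $0$ otherwise. The value of the node is
$$Y_v=Y_{\mathrm{parent}(v)}+\langle g_v,S_\ell u\rangle,\tag{2}$$
with the first term omitted at a root.

We use $R$ independent modules, grouped into *teams* of $q$. Each sensor independently picks a uniformly random module and a uniformly random leaf in it, and stores the value of that leaf. This defines $\Phi$.

The expected number of nonzero entries among a module's $g_v$ is at most $\sum_\ell16n/D_\ell\le n/2$. If some module has more than $n$, we set $\Phi=0$. This has probability at most $R\exp(-n/6)$. We analyze the unmodified construction and add this to the failure probability.

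### 3.1 Main Results

Fix $u\in\mathbb R^n$, an orthonormal basis $\Psi$, and
$$1\le k\le n,\qquad \sqrt{k/n}\le\epsilon\le1,\qquad L=|Q|\ge C\epsilon^{-1}k\log(2n/k).\tag{3}$$

**THEOREM 1.** *The map $u\mapsto\Phi u$ is computed by a circuit of $O(n)$ additions and subtractions and depth $O(\log n)$. Under (3), a decoder using $n^{O(1)}$ arithmetic operations computes from $\Phi_Qu$ a vector $\hat u\in\Sigma_{2k}$ such that, with probability at least $1-(k/n)^\gamma$,*
$$\|u-\hat u\|\le(1+\epsilon)\,\sigma_k(u)+(k/n)^\gamma\|u\|.$$
*The implied constants depend only on $\gamma$.*

For $k\le n^{1-\delta}$ the last term is at most $n^{-\delta\gamma}\|u\|$, comparable to the effect of rounding the data to $O(\log n)$ bits. Our main result is that the same stored values suffice to remove this term for every $k$.

**THEOREM 2.** *Under (3), one can compute from $\Phi_Qu$ a vector $\hat u\in\Sigma_{2k}$ such that, with probability at least $1-(k/n)^\gamma$,*
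$$\|u-\hat u\|\le(1+\epsilon)\,\sigma_k(u).$$
*The decoder solves one linear program for each support of size $k$, and otherwise runs in polynomial time.*

Three lemmas carry the proof. A *budget* is a positive integer $b\le\min\{L/(36R),N_h\}$. Its level is the least $\ell$ with $b\le N_\ell$, and we drop the subscript $\ell$ when the budget is understood. By (1),
$$D^{12}\le n/b\le D^{19},\qquad\text{and either }p=1\text{ or }pb\ge D.\tag{4}$$
The first lemma turns the queried sensors into independent sparse projections of the bucket sums.

**LEMMA 1.** *With probability at least $1-n^{-\Gamma}$, the sensors' choices of leaves have the following property. For every module and budget $b$, the collector can compute $\langle\phi_r,u\rangle$ for $b$ known "rows"*
$$\phi_r=S^Tg_r+\zeta_r,\qquad r=1,\dots,b.$$
*Conditionally on the choices of leaves:*

*(a) Given the hashing, the rows are independent. The $g_r$ are independent of the hashing and of all the $\zeta_r$. Their entries are i.i.d., symmetric, in $\{0,\pm1,\pm2\}$, nonzero with probability at least $p$, and have variance in $[p,2p]$.*

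*(b) For fixed $x$, $\mathrm E\langle\zeta_r,x\rangle^2\le4pD^{-4}\|x\|^2$ and $\mathrm E\langle\phi_r,x\rangle^2\le4p\|x\|^2$.*

*(c) The entries of $\phi_r$ are integers of magnitude at most $2\log D$. Given the hashing, $\mathrm E\|\phi_r\|_1\le4D^{19}$.*

We condition on such choices from now on. Let $b(K)=\lceil C_1K\log(2n/K)\rceil$. For large $C$, (3) ensures that $b(k)$, $b(2k)$ and the other sizes used below are budgets. Since $D$ is large, (4) gives for the budget $b(K)$
$$D^{12}\le n/K,\qquad 2n/K\le D^{20}.\tag{5}$$

The second lemma reduces the error by a power of $n/k$ using one team. A constant-factor reduction would not suffice, because we can afford only constantly many teams.

**LEMMA 2.** *Let $x$ be fixed and $K=2k$. From the products $\langle\phi_r,x\rangle$ of one team at budget $b(K)$, one can compute in polynomial time a vector $\hat x$ that satisfies*
$$\|x-\hat x\|\le300\,\big(\sigma_K(x)+\|x\|/D\big)$$
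*except with probability $D^{-\Gamma}$.*

The third supplies a starting point whose error does not depend on $\|u\|$.

**LEMMA 3.** *From two teams one can compute $\hat u_0\in\Sigma_k$ with $\|u-\hat u_0\|\le(n/k)^{2B}\sigma_k(u)$, except with probability $O((k/n)^{\Gamma/20})$.*

## 4. DISTRIBUTED ALGORITHM

The network evaluates the following circuit for each module.

**Distributed Algorithm:**

- Add the signed, reordered data up a complete binary tree. Every entry of every $S_\ell u$ appears at a node of this tree.
- Form the products $\langle g_v,S_\ell u\rangle$. Together they have at most $n$ terms.
- Pass the sums (2) down the forest, and copy each leaf value to the sensors that picked it.

Carry out all large sums and all copying by balanced binary trees. The resulting circuit has $O(n)$ gates, bounded fan-in and fan-out, and depth $O(\log n)$. This proves the first assertion of Theorem 1.

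Assign the gates to the sensors in rotation. Each sensor then sends and receives $O(1)$ packets, following a routing table of $O(1)$ entries that depends only on the seed.

The superposition hides no information in high precision. Every packet is an integer combination of the data with coefficients of magnitude at most $h+1=O(\log\log n)$. For integer data of $O(\log n)$ bits, all packets and stored values are exact integers of $O(\log n)$ bits.

### 4.1 Pre-processing Communication and Query Latency

The query size is optimal by [7], in the range stated in Section 2.2. For communication, consider any protocol with the guarantee of Theorem 2, and take the standard basis.

Let $k=\epsilon=1$, and split the sensors into $\Omega(n/\log n)$ groups of size at least $C\log 2n$. Each group must distinguish the $i$th unit vector from zero with probability at least $1/2$. So sensor $i$ sends $\Omega(1)$ packets in expectation. If relaying is forbidden, it must send directly to each other group with probability at least $1/2$, which costs $\Omega(n/\log n)$ packets.

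On a $\sqrt n\times\sqrt n$ grid our algorithm uses $O(n^{3/2})$ single-hop transmissions, and this is also optimal. Take Gaussian data on $k=\Omega(n)$ sensors in the left quarter, with zeros elsewhere, and query the right quarter. Exact recovery requires the corresponding submatrix of $\Phi$ to have rank $k$. Hence, with probability at least $1/2$, at least $k$ packets cross each of $\Omega(\sqrt n)$ vertical cuts.

## 5. COMPARISONS

For a constant approximation factor, the bounds are as follows.

| Scheme | Packets per sensor | Measurements collected |
|---|---|---|
| Dense projections [2, 3] | $O(n)$ | $O(k\log(2n/k))$ |
| Sparse projections [1] | $O(n/s)$ | $O(\eta^{-2}(1+sM^2)k^2\log n)$ |
| Fast transforms [8–11] | $O(\log n)$ | $O(k\log(2n/k))$, for $k$ up to about $\sqrt n$ |
| Theorem 2 | $O(1)$ | $O(k\log(2n/k))$, for all $k$ |

The bound of [1] is below $n$ only when $k\le\sqrt n$ and $\epsilon,\eta\ge k/\sqrt n$. In that regime, the additive term and the failure probability in Theorem 1 are arbitrarily small powers of $n$. The polynomial-time decoder therefore covers the whole regime, although it outputs $2k$ terms instead of $k$.

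Our constants are very large, and these comparisons are asymptotic.

## 6. PROOFS

Here $O(\cdot)$ hides constants depending only on $\gamma$. We use freely that every $D_\ell$ is large in terms of $\gamma$ and $C_1$. The median of an even number of values means the lower one.

We need three elementary facts. First, among $J$ independent events of probability at most $\delta$, at least $r$ occur with probability at most $2^J\delta^r$. Consequently, let $X$ be the $r$th largest, $r\ge2$, of $J$ independent nonnegative variables with second moments at most $\delta\mu^2$. Then
$$\mathrm E(X-\mu)_+^2\le\int_\mu^\infty2y\,2^J(\delta\mu^2/y^2)^r\,dy\le2^J\delta^r\mu^2.\tag{6}$$
Second, two coordinates share a bucket with probability at most $1/m$. Averaging over the signs gives the first of
$$\mathrm E\big(\langle Sx,Sy\rangle-\langle x,y\rangle\big)^2\le2\|x\|^2\|y\|^2/m,\qquad\|S\|_{\rm op}=D^4,\tag{7}$$
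and the second holds because buckets are disjoint. Third, since $\sigma_k$ is 1-Lipschitz,
$$\|u-[v]_k\|\le\sigma_k(u)+2\|u-v\|.\tag{8}$$

### 6.1 Extracting Independent Rows

**PROOF of Lemma 1.** Fix a module and a depth $\ell$. Call a node *reached* if some sensor of $Q$ picked a leaf in its subtree. While fewer than $4N_\ell$ nodes of depth $\ell$ are reached, the next sensor reaches a new one with probability at least $3/(4R)$. By the Chernoff bound, at least $\min\{L/(2R),4N_\ell\}$ are reached, except with probability $\exp(-L/(24R))$. Since $L\ge C\log n$, this holds for all modules and depths with probability at least $1-n^{-\Gamma}$.

Let $b$ have level $\ell$. At least $\min\{18b,4N_\ell\}$ nodes of depth $\ell$ are reached. Keep one queried sensor below each. If $\ell=0$, use the values of $b$ of these sensors.

If $\ell\ge1$, pair up reached siblings, leaving at most $16N_{\ell-1}$ nodes unpaired. As $16N_{\ell-1}\le\min\{16b,2N_\ell\}$, there are at least $b$ pairs. For each pair $v,v'$, subtract the two stored values. The terms of depth less than $\ell$ cancel, depth $\ell$ gives $g_r=g_v-g_{v'}$, and the greater depths give $\zeta_r$.

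Different rows involve disjoint sets of nodes. An entry of $g_v-g_{v'}$ is nonzero with probability at least $2p(1-p)\ge p$. This proves (a).

Each depth $\ell'\ge\ell$ contributes to a row at most two terms $S_{\ell'}^Tg_v$, which are centered and independent given the hashing. Such a term has entries in $\{0,\pm1\}$ and conditional expected $\ell_1$ norm $np_{\ell'}$. Its inner product with $x$ has second moment $p_{\ell'}\|x\|^2$. There are at most $\log D$ such depths, so (b) and (c) follow from (1). ∎

### 6.2 Estimating Transform Coefficients

The variance of a sparse projection estimate contains a term that is large for peaked vectors [1, Lemma 1]. Normalizing the columns removes it.

**LEMMA 4.** *Let $G$ be a $\beta\times m$ matrix with entries as in Lemma 1(a). Fix $z\in\mathbb R^m$ and $\xi\in\mathbb R^\beta$, and put $\nu^2=\|\xi\|^2/(\beta p)$.*

*(a) From $G$ and $Gz+\xi$ one can compute $\tilde z=z+e'+e''$, where for every fixed $v$*
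$$\mathrm E\langle v,e'\rangle^2\le\frac8\beta\|v\|^2(\|z\|^2+\nu^2),\qquad\mathrm E\|e''\|^2\le(1-p)^\beta\|z\|^2.$$

*(b) If $\beta p\ge100$, then with probability at least $3/4$*
$$\tfrac12\|z\|-\nu\le\|Gz+\xi\|/\sqrt{\beta p}\le2\|z\|+\nu.$$

**PROOF.** Let $G_i$ be the $i$th column and $W_i=\|G_i\|^2$, and read $W_i^{-1}$ as $0$ when $W_i=0$. Put $\tilde z_i=W_i^{-1}\langle G_i,Gz+\xi\rangle$. Then $e''_i=-z_i\mathbf 1\{W_i=0\}$ has the stated bound, and
$$e'_i=\sum_{j\ne i}A_{ij}z_j+c_i,\qquad A_{ij}=W_i^{-1}\langle G_i,G_j\rangle,\qquad c_i=W_i^{-1}\langle G_i,\xi\rangle.$$
Since $W_i$ is at least the number of nonzeros in $G_i$,
$$\mathrm EW_i^{-1}\le2\,\mathrm E\,(1+\mathrm{Bin}(\beta,p))^{-1}\le2/(\beta p).$$
Hence $\mathrm EA_{ij}^2\le2p\,\mathrm EW_i^{-1}\le4/\beta$. By symmetry and exchangeability of the entries, $\mathrm Ec_i^2=\beta^{-1}\|\xi\|^2\,\mathrm EW_i^{-1}\le2\nu^2/\beta$.

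The law of $G$ is invariant under sign changes of columns. So all these variables are orthogonal, except possibly the pairs $A_{ij},A_{ji}$. Those pairs cost a factor of at most 2, which gives (a).

For (b), let $\omega\in[p,2p]$ be the variance of an entry. Its fourth moment is at most $4\omega$. So $\|Gz\|^2$ has mean $\beta\omega\|z\|^2$ and variance at most $\beta(2\omega^2+4\omega)\|z\|^4$. It differs from its mean by more than half the mean with probability at most $24/(\beta p)$. Now apply the triangle inequality. ∎

**Regular teams.** Fix a team, a budget $b$, and a vector $x\ne0$ with coefficients $\theta=\Psi^Tx$. (If $x=0$, all estimates below are zero.) Also fix a list of at most $1+\log D$ *test vectors* that includes $x$. Write $S_a$ for the hashing matrix of module $a$ at the level of $b$.

Call module $a$ *good* if $\|S_av\|\le2\|v\|$ for every test vector $v$, and $\sum_r\langle\zeta_r,x\rangle^2\le bpD^{-3}\|x\|^2$. By (7) and Lemma 1(b), a module is bad with probability at most $5/D$.

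A *batch* is a set of $\beta\ge b/\sqrt D$ rows of one module. For any known $\hat y_a\in\mathbb R^m$, subtracting $\langle g_r,\hat y_a\rangle$ from $\langle\phi_r,x\rangle$ gives the data of Lemma 4, with $z=S_ax-\hat y_a$ and $\xi_r=\langle\zeta_r,x\rangle$. In a good module every batch satisfies
$$\nu\le\|x\|/D,\qquad(1-p)^\beta\le\exp(-\sqrt D).\tag{9}$$

Put $\mu_0=D\|x\|/\sqrt m$ and
$$X_{aj}=|\langle S_a\psi_j,S_ax\rangle-\theta_j|+\|x\|\,\big|\|S_a\psi_j\|^2-1\big|.$$
By (7), $\mathrm EX_{aj}^2\le8D^{-2}\mu_0^2$. Let $X_j$ be the $(q/4)$th largest of $X_{1j},\dots,X_{qj}$. By (6),
$$\mathrm E\sum_j(X_j-\mu_0)_+^2\le D^{10}(128/D^2)^{q/4}\|x\|^2.$$
Call the team *regular* if fewer than $q/4$ modules are bad and $\sum_j(X_j-\mu_0)_+^2\le D^{-2\Gamma}\|x\|^2$. Since $q\ge32\Gamma$, this fails with probability at most $D^{-\Gamma-1}$.

Regularity depends only on the hashings and the $\zeta_r$. We condition on these, which leaves the $g_r$ independent.

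**LEMMA 5.** *Suppose the team is regular, and the decoder holds vectors $\hat y_a$ with $\|S_ax-\hat y_a\|\le\rho$ for all good $a$, where $\|x\|/D\le\rho\le20\|x\|$. Let $\kappa$ be an integer in $[b/\sqrt D,\,b/4]$. Using $O(\kappa\log D)$ fresh rows per module, and without knowing $\rho$, the decoder can compute $\tilde\theta$ such that, except with probability $D^{-\Gamma-1}$,*
$$\tilde\theta=\theta+f+e,\qquad\|f\|_\infty\le\rho/\sqrt\kappa,\qquad\|e\|\le2D^{-\Gamma}\|x\|.$$

**PROOF.** Put $\mu=\rho/(20\sqrt\kappa)\le\|x\|$. In each module take $J=6\Gamma\log D$ batches of $O(\kappa)$ rows. By Lemma 4 and (9), the size can be chosen so that $\mathrm E\langle v,e'\rangle^2\le\mu^2/16$ for unit $v$ in good modules. Let $\tilde\theta_{aj}$ be the median over batches of $\langle S_a\psi_j,\hat y_a+\tilde z\rangle$. Let $\tilde\theta_j$ be the median of the $\tilde\theta_{aj}$ over modules.

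Fix a good module $a$. Let $U_{aj}$ be the $(J/2)$th largest over batches of $|\langle S_a\psi_j,e'\rangle|/\|S_a\psi_j\|$, with $0/0=0$. Let $M_{aj}$ be the largest value of $|\langle S_a\psi_j,e''\rangle|$. Then
$$|\tilde\theta_{aj}-\langle S_a\psi_j,S_ax\rangle|\le\|S_a\psi_j\|U_{aj}+M_{aj}.$$
Using $t\le1+|t^2-1|$ and $\|S_a\psi_j\|\le D^4$, we get
$$|\tilde\theta_{aj}-\theta_j|\le\mu+X_{aj}+Z_{aj},\qquad Z_{aj}=D^4(U_{aj}-\mu)_++M_{aj}.$$
By (4), $n\mu^2\le D^{20}\|x\|^2$. So (6), (7) and (9) give
$$\mathrm E\sum_jZ_{aj}^2\le2D^82^{-J}n\mu^2+2JD^8\exp(-\sqrt D)\rho^2\le D^{-4\Gamma}\|x\|^2.$$
By Markov's inequality, the sum of $Z_{aj}^2$ over all $j$ and all good $a$ is at most $D^{-2\Gamma}\|x\|^2$, except with probability $qD^{-2\Gamma}$.

For each $j$, more than half of the modules are good and have $X_{aj}\le X_j$. Therefore
$$|\tilde\theta_j-\theta_j|\le(\mu+\mu_0)+(X_j-\mu_0)_++\max_{a\text{ good}}Z_{aj}.$$
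The last two terms give $e$. Since $m\ge D^4b$, we have $\mu_0\le\|x\|/(D\sqrt b)\le\rho/(2\sqrt\kappa)$, which gives the bound on $f$. ∎

The next lemma is the thresholding argument of [7, Theorem 3.1], with an added error term.

**LEMMA 6.** *If $\tilde\theta=\Psi^Tx+f+e$, $\|f\|_\infty\le\mu$ and $2K\le n$, then*
$$\|x-[\Psi\tilde\theta]_{2K}\|\le\sqrt{\sigma_K(x)^2+10K\mu^2}+2\|e\|.$$

**PROOF.** Replacing $x$ by $x+\Psi e$ reduces to $e=0$. The errors on retained coefficients contribute at most $2K\mu^2$ to the squared error.

Suppose $i$ of the $K$ largest true coefficients are dropped. Then $K+i\ge2i$ coefficients outside the $K$ largest are retained. If the smallest of these has true magnitude $\alpha$, each of the $i$ dropped coefficients has magnitude at most $\alpha+2\mu$. The exchange therefore adds at most $i(\alpha+2\mu)^2-2i\alpha^2\le8K\mu^2$ to $\sigma_K(x)^2$. ∎

### 6.3 Reducing the Error with One Team

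**PROOF of Lemma 2.** We approximate each $S_ax$ better and better, halving the error up to $\log D$ times. Each step pays only for the coefficients at its own scale. We first describe a run guided by advice, and then remove the advice. By (5),
$$12C_1K\log D\le b\le21C_1K\log D.$$

*Scales.* Put $\rho_t=2^{-t}\|x\|$ and $\rho_*=\max\{\sigma_K(x),\|x\|/D\}$. Let $\tau$ be the largest $t\ge0$ with $\rho_{t+1}\ge\rho_*$, or $0$ if there is none. Then $\tau\le\log D$ and $\|x\|/D\le\rho_\tau<4\rho_*$.

Let $k_t$ be the least $i$ with $\sigma_i(x)\le\rho_t$. Let $H_t$ index the $k_t$ largest coefficients, with ties broken consistently. Take the test vectors $x_t=x-[x]_{k_t}$ for $0\le t\le\tau$, and assume the team is regular.

Call a step $t<\tau$ *active* if $k_{t+1}>k_t$, and then put $\alpha_t=\theta^*(k_{t+1})$. The coefficients of ranks $k_{t+1},\dots,k_{t+2}$ have total energy at least $\rho_{t+1}^2-\rho_{t+2}^2$, and each has magnitude at most $\alpha_t$. Hence
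$$\rho_t^2/\alpha_t^2\le\tfrac{16}3\,(k_{t+2}-k_{t+1}+1).$$
Here $k_{t+2}\le K$, and at most $\min\{K,\log D\}$ steps are active. So these ratios sum to at most $11K$.

For active $t$, let $\kappa_t$ be $256\rho_t^2/\alpha_t^2$ rounded up to a multiple of $\kappa_*=\lceil K/\log D\rceil$. For other $t$ let $\kappa_t=0$. Then
$$\sum_t\kappa_t\le3000K,\qquad\kappa_*\ge b/\sqrt D.\tag{10}$$

*The guided run.* We maintain an index set $T$ and vectors $\hat y_a$ such that, before step $t$,
$$\|\theta_{H_t\setminus T}\|\le8D^{-\Gamma}\|x\|,\qquad\|S_ax-\hat y_a\|\le4\rho_t\quad\text{for good }a.\tag{11}$$
This holds initially with $T=\emptyset$ and $\hat y_a=0$.

If step $t$ is active, apply Lemma 5 with $\rho=4\rho_t$ and $\kappa=\kappa_t$, so that $\|f\|_\infty\le\alpha_t/4$. Add to $T$ the $\kappa_t$ indices outside $T$ with largest $|\tilde\theta_j|$.

Before this addition, $\|(\theta+e)_{T^c}\|\le2\rho_t$. An index with $|\tilde\theta_j|\ge\alpha_t/2$ has $|\theta_j+e_j|\ge\alpha_t/4$. So there are at most $64\rho_t^2/\alpha_t^2\le\kappa_t$ such indices outside $T$, and all are added. Any $j\in H_{t+1}$ still outside $T$ therefore has
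$$|e_j|\ge|\theta_j|-3\alpha_t/4\ge|\theta_j|/4.$$
This proves the first part of (11) for $t+1$. For an inactive step that part is unchanged.

Next let $P_a$ be the orthogonal projection onto $\mathrm{span}\{S_a\psi_j:j\in T\}$, which has rank at most $3000K$. For good $a$,
$$\|(I-P_a)S_ax\|\le\|S_ax_{t+1}\|+D^4\|\theta_{H_{t+1}\setminus T}\|\le3\rho_{t+1}.$$
Take a fresh batch of $O(K)$ rows and propose the update $\hat y_a\leftarrow P_a(\hat y_a+\tilde z)$. Its error is at most $3\rho_{t+1}+\|P_a(e'+e'')\|$.

Sum Lemma 4(a) over an orthonormal basis of the range of $P_a$. For a large enough batch this gives $\mathrm E\|P_a(e'+e'')\|^2\le\rho_{t+1}^2/2$. So, given the past, the proposal satisfies the second part of (11) with probability at least $1/2$. The advice rejects proposals until one does, and accepts immediately in bad modules. By the Chernoff bound, $O(\log D)$ batches per module suffice for all steps, except with probability $D^{-\Gamma-1}$.

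*Removing the advice.* The advice consists of $\tau$, the integers $\kappa_t/\kappa_*$, and $O(\log D)$ accept/reject bits. There are at most $\log D$ of these integers and their sum is at most $3000\log D$. So there are only $D^{O(1)}$ possible advice strings. Run all of them on the same $O(K\log D)$ rows. Each good module obtains a list of $D^{O(1)}$ candidates, one of which is within $4\rho_\tau$ of $S_ax$.

Score each candidate by the median of the statistic in Lemma 4(b) over $O(\log D)$ fresh batches of $100K$ rows. By Hoeffding's inequality and a union bound, all scores obey that lemma's bounds, except with probability $D^{-\Gamma-1}$. Since $\nu\le\rho_\tau$, the candidate with the lowest score in a good module is within $20\rho_\tau$ of $S_ax$.

Finally, apply Lemma 5 to these candidates with $\rho=20\rho_\tau$ and $\kappa=K$, and then apply Lemma 6. The error is at most
$$\sigma_K(x)+20\sqrt{10}\,\rho_\tau+4D^{-\Gamma}\|x\|\le300\,(\sigma_K(x)+\|x\|/D).$$
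By (10) we used $O(K\log D)$ rows per module, which is at most $b$ for large $C_1$. The failure probability is $O(D^{-\Gamma-1}\log D)\le D^{-\Gamma}$. The running time is polynomial because $D\le n$. ∎

### 6.4 A Starting Point for Arbitrary Dynamic Range

We need two standard uniform estimates.

**LEMMA 7.** *Let $\phi_1,\dots,\phi_\beta$ be independent, finitely supported random vectors in $\mathbb R^n$, with $\beta\le n$. Fix an orthonormal basis. Except with probability $(K/n)^\Gamma$, for all $y\ge0$ and all $w$ that are $K$-sparse in this basis,*
$$\#\{r:|\langle\phi_r,w\rangle|\ge y\}\ge\sum_r\Pr(|\langle\phi_r,w\rangle|\ge y)-O\big(\sqrt{\beta K\log(2n/K)}\big).$$

**PROOF.** For a fixed support, the set being counted is determined by which of $2\beta$ linear forms in $K+1$ variables are nonnegative. By Sauer's lemma, at most $(2n/K)^{O(K)}$ sets arise over all supports. Symmetrization and the maximal inequality for a finite class bound the expected largest deviation by $O(\sqrt{\beta K\log(2n/K)})$. By the bounded differences inequality, the largest deviation exceeds its mean by $t$ with probability at most $\exp(-2t^2/\beta)$. See [24] for these inequalities. ∎

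**LEMMA 8.** *Fix a team and a level. Except with probability $D^{-\Gamma}$, for every set $\Omega$ of $j\le m/D$ coordinates, at least $qj/2$ of the team's $qm$ buckets contain exactly one element of $\Omega$.*

**PROOF.** Reveal the $qj$ positions of the elements of $\Omega$ one at a time. Each lands in an already occupied bucket with conditional probability at most $2j/m$. The conclusion holds for $\Omega$ if this happens at most $qj/4$ times. Put $y=m/j\ge D$, so that $n/j\le y^9$. The probability that some $\Omega$ of size $j$ fails is at most
$$\big[3y^9\,2^q(2/y)^{q/4}\big]^j\le D^{-qj/8}.$$
Now sum over $j\ge1$. ∎

**PROOF of Lemma 3.** The first team produces an error with a small fractional moment, and the second converts this into a Euclidean bound.

Let $\lambda$ be the level of $b(k)$. Use the budgets $b_\lambda=b(k)$ and $b_\ell=N_\ell$ for $\ell<\lambda$. With the rows of the first team at budget $b_\ell$, define the seminorm
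$$|w|_\ell=\max_a\frac1{b_\ell}\sum_r|\langle\phi_{a,r},w\rangle|.$$
Put $s_\ell=1/p_\ell$, $j_\ell=4s_\ell-3$ and $t_\ell=m_\ell/D_\ell$. The $j_\ell$ increase with $\ell$, and
$$j_0=1,\qquad n/j_\ell\le D_\ell^{19},\qquad 8s_\ell\le t_\ell,\qquad j_{\ell+1}\le4N_\ell/D_{\ell+1}\le t_\ell.\tag{12}$$

Let $\mathcal M_\lambda=\Sigma_{2k}$. For $\ell<\lambda$, let $\mathcal M_\ell$ consist of the vectors with at most $j_{\ell+1}$ nonzero entries in the *standard* basis. For $\mathcal M_\ell$, the deviation term in Lemma 7 is at most $\sqrt{\beta b_\ell}/20$. This follows from the choice of $C_1$ when $\ell=\lambda$, and from (12) otherwise.

Each event used below at level $\ell$ fails with probability $O(D_\ell^{-\Gamma})$. By (5), these probabilities sum to $O((k/n)^{\Gamma/20})$.

*Step 1: few buckets are large.* Condition on the hashing of a module and fix $w$. With probability at least $1-(1-p)^s>0.6$, the vector $g_r$ is nonzero at one of the $s$ largest entries of $Sw$. Flipping the sign of the first such entry of $g_r$ changes $\langle\phi_r,w\rangle$ by at least $2(Sw)^*(s)$. So $|\langle\phi_r,w\rangle|\ge(Sw)^*(s)$ with probability at least $0.3$.

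By Lemma 7, for every $w\in\mathcal M_\ell$ this holds for at least a quarter of the rows. Hence
$$(S_aw)^*(s_\ell)\le4|w|_\ell\qquad\text{for all }a\text{ and all }w\in\mathcal M_\ell.\tag{13}$$

*Step 2: from buckets to coordinates.* Let $w\in\mathcal M_\ell$ and $j_\ell\le j\le t_\ell$. Let $\Omega$ index the $j$ largest entries of $w$. By (13), at most $q(s_\ell-1)\le qj/4$ bucket sums exceed $4|w|_\ell$ in magnitude. By Lemma 8, at least $qj/4$ of the remaining buckets contain exactly one element of $\Omega$.

For each of these, $w^*(j)$ is at most $4|w|_\ell$ plus the $\ell_1$ norm of the bucket's entries outside $\Omega$. Every coordinate lies in $q$ buckets, so averaging gives
$$w^*(j)\le\frac4jF(j),\qquad\text{where}\quad F(j)=n|w|_\ell+\sum_{i>j}w^*(i).$$
Thus $F(j-1)\le(1+4/j)F(j)\le(j/(j-1))^4F(j)$ for $j_\ell<j\le t_\ell$. Multiplying these inequalities gives $F(j_\ell)\le(n/j_\ell)^4F(t_\ell)$. By (12),
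$$w^*(j_\ell)\le4D_\ell^{95}\big(|w|_\ell+w^*(t_\ell+1)\big)\qquad\text{for all }w\in\mathcal M_\ell.\tag{14}$$

*Step 3: the last term in (14).* It vanishes for $\ell<\lambda$. At level $\lambda$, condition on the orderings but not the signs. The $m$ rows of each $S_a$ are then independent, and we apply Lemma 7 to them. The deviation term is at most $\sqrt{mb_\lambda}/20\le m/D^2\le t/8$.

For any $w\in\mathcal M_\lambda$, Lemma 8 gives a module in which at least $t/2$ buckets meet the $t$ largest entries of $w$. By sign symmetry, each such bucket sum has magnitude at least $w^*(t)$ with probability at least $1/2$. So at least $t/8\ge s$ bucket sums of that module are this large. Now (13) gives $w^*(t)\le4|w|_\lambda$, and so
$$w^*(j_\lambda)\le20D_\lambda^{95}|w|_\lambda\qquad\text{for all }w\in\Sigma_{2k}.\tag{15}$$

*Step 4: a fractional moment.* Put $\bar\sigma=\sigma_k(u)/\sqrt n$. By Lemma 1(b), (c) and Markov's inequality, we may assume that for all $\ell\le\lambda$ and all $z$,
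$$\big|u-[u]_k\big|_\ell\le D_\ell^{\Gamma+10}\bar\sigma,\qquad|z|_\ell\le D_\ell^{\Gamma+20}\|z\|_\infty.$$
The decoder finds $v\in\Sigma_k$ minimizing $\max_{\ell\le\lambda}D_\ell^{-\Gamma-10}|u-v|_\ell$. This takes one linear program per support. Then $w=[u]_k-v$ satisfies $|w|_\ell\le2D_\ell^{\Gamma+10}\bar\sigma$ for all $\ell\le\lambda$.

By (15), $w^*(j_\lambda)\le D_\lambda^{\Gamma+116}\bar\sigma$. For $\ell<\lambda$, apply (14) to the restriction of $w$ to its $j_{\ell+1}$ largest entries. The discarded part has sup norm at most $w^*(j_{\ell+1})$, so
$$w^*(j_\ell)\le D_\ell^{\Gamma+116}\max\{\bar\sigma,\,w^*(j_{\ell+1})\}.$$
By (1), $\prod_{\ell'\ge\ell}D_{\ell'}\le D_\ell^4$. Hence $w^*(j_\ell)\le D_\ell^B\bar\sigma$ for all $\ell\le\lambda$.

Let $x=u-v=w+(u-[u]_k)$. Group the entries of $w$ by rank, using $j_0=1$, and apply Jensen's inequality to $u-[u]_k$. This gives
$$\frac1n\sum_i|x_i|^{1/B}\le\Big(D_\lambda+\sum_{\ell<\lambda}\frac{j_{\ell+1}}nD_\ell+1\Big)\bar\sigma^{1/B}\le2D_\lambda\bar\sigma^{1/B}.\tag{16}$$

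*Step 5: a Euclidean bound.* Condition on $x$ and turn to the second team. Fix a coordinate $i$ and a module. Among its rows at budgets $b_0,\dots,b_\lambda$ whose $i$th entry is nonzero, let $\phi$ be the first with least $\ell_1$ norm. Estimate $x_i$ by $\langle\phi,x\rangle/\phi(i)$.

Given the hashing, a row of level $\ell$ has nonzero $i$th entry with probability at least $p_\ell/2$. Since $p_0=1$ and $b_0\ge C_1\log n$, the row $\phi$ exists for all coordinates and modules except with probability $n^{-\Gamma}$. For the following calculation, define $\phi$ and its error to be zero when it does not exist.

Because buckets are nested, the parts of a level-$\ell$ row inside and outside the level-$\ell$ bucket of $i$ are independent given the hashing. By Lemma 1(c), the inside part has $\ell_1$ norm at most $2D_\ell^8\log D_\ell$. The outside part has $\ell_1$ norm at most $8D_\ell^{19}$ with probability at least $1/2$.

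So each row of level $\ell$, independently with probability at least $p_\ell/4$, has nonzero $i$th entry and $\ell_1$ norm at most $D_\ell^{20}$. For $\ell\ge1$, (4) shows that no such row exists with probability at most $\exp(-D_\ell/4)$. Every row has $\ell_1$ norm at most $D_0^{20}$. Therefore
$$\mathrm E\|\phi\|_1\le D_\lambda^{20}+\sum_{\ell=1}^\lambda\exp(-D_\ell/4)D_{\ell-1}^{20}\le2D_\lambda^{20}.$$

The law of $\phi$ is invariant under permutations of the coordinates other than $i$, and its entries are integers. By (16), the error $\delta$ of the estimate satisfies
$$\mathrm E|\delta|^{1/B}\le\sum_{j\ne i}\mathrm E|\phi(j)|\,|x_j|^{1/B}\le D_\lambda^{22}\bar\sigma^{1/B}.$$
Let $\hat x_i$ be the median of the $q=8B$ independent estimates. For $y\ge1$, the median error exceeds $yD_\lambda^{22B}\bar\sigma$ in magnitude with probability at most $2^qy^{-4}$. Its second moment is therefore $O(D_\lambda^{44B}\bar\sigma^2)$.

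Summing over $i$ and using Markov's inequality gives $\|x-\hat x\|\le D_\lambda^{23B}\sigma_k(u)$, except with probability $O(D_\lambda^{-\Gamma})$. Put $\hat u_0=[v+\hat x]_k$. The lemma follows from (8) and $D_\lambda^{12}\le n/k$. ∎

### 6.5 The Main Theorems

**PROOF of Theorems 1 and 2.** The circuit was described in Section 4. Write $\sigma=\sigma_k(u)$. For Theorem 1 start from $\hat u_0=0$, and for Theorem 2 start from the vector of Lemma 3.

Given $\hat u_i\in\Sigma_k$, apply Lemma 2 with a new team to $x=u-\hat u_i$. This vector is independent of that team, its measurements are known by linearity, and $\sigma_{2k}(x)\le\sigma$. Put $\hat u_{i+1}=[\hat u_i+\hat x]_k$. By (8),
$$\|u-\hat u_{i+1}\|\le601\sigma+D^{-1/2}\|u-\hat u_i\|.$$
By (5), $D^{20}\ge n/k$. After $80B$ iterations, the residual $x=u-\hat u_{80B}$ therefore satisfies
$$\|x\|\le1202\sigma+(k/n)^{2B}\|u-\hat u_0\|.\tag{17}$$

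For the last team take $\kappa=\lceil40\cdot1300^2\,k/\epsilon\rceil$ and the budget $b=\lceil C_1\kappa\log(2n/k)\rceil$, and let $D$ now refer to this budget. Since $\epsilon\ge\sqrt{k/n}$ and $n/k\ge C$, we have $n/b\ge(n/k)^{19/40}$. By (4),
$$(n/k)^{1/40}\le D\le n/k.$$
So $b/\sqrt D\le\kappa\le b/4$, and the budget covers the rows needed by Lemma 5.

Apply that lemma with the single test vector $x$, with $\hat y_a=0$, and with $\rho=2\|x\|$. Output $\hat u=[\hat u_{80B}+\Psi\tilde\theta]_{2k}$. Writing $y=\|x\|/1300$, Lemma 6 applied to $u$ with $K=k$ gives
$$\|u-\hat u\|\le\sqrt{\sigma^2+\epsilon y^2}+4D^{-\Gamma}\|x\|\le\sqrt{\sigma^2+\epsilon y^2}+\epsilon y/2.$$
The right side is at most $(1+\epsilon)\sigma+2(y-\sigma)_+$.

For Theorem 1, (17) gives $2(y-\sigma)_+\le(k/n)^\gamma\|u\|$. For Theorem 2, (17) and Lemma 3 give $y\le\sigma$.

The total failure probability is $O((k/n)^{\Gamma/40})$. Since $\Gamma=50\gamma$ and $n/k\ge C$, this is at most $(k/n)^\gamma$. ∎

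## 7. CONCLUSIONS AND FUTURE WORK

When sensors may relay partial sums, refinable approximation involves no asymptotic trade-off between communication and query size. A constant number of packets per sensor supports near-best $k$-term approximation from an optimal number of sensors, in every basis and for every $k$.

Several questions remain open. We do not know whether the decoder of Theorem 2 can be made polynomial-time. This matters most for $k=n^{1-o(1)}$, where the additive term of Theorem 1 is not polynomially small in $n$. In that range we have also not proved a polynomially small failure probability. Finally, a practical scheme would need much smaller constants and tolerance of packet loss during pre-processing.
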